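# How Many Algorithms Does Out-of-Distribution Detection Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

An out-of-distribution (OOD) detector is trained on in-distribution (ID) data alone. Fang et al. proved that no single algorithm is near-optimal on all domains, and concluded that different scenarios call for different algorithms. We ask how many. Let $N(\epsilon)$ be the least number of algorithms such that, on every domain, one of them has expected excess risk at most $\epsilon$. The choice may depend on the domain, but not on the training sample. First, we show that $N(\epsilon)$ can be infinite for a hypothesis space of VC dimension two. Next, we show that this never happens for neural networks. For a network with $W$ parameters, one algorithm with $W$ bounded hyperparameters is consistent on every domain, at a distribution-free rate, once the hyperparameters are set approximately right. Lastly, for every ReLU architecture we prove that $N(\epsilon)=\widetilde\Theta(\epsilon^{-w})$, where $w$ is the dimension of the family of rejection regions.

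## 1 Introduction

OOD detection requires a classifier to reject inputs from classes that it never saw in training. Fang et al. [1, 2] developed a PAC theory for this task. They showed that it is not learnable in the *total space*, which contains all domains. For fully-connected neural networks (FCNNs) on $\mathbb R^d$, it is not learnable even in the *separate space*, where the ID and OOD supports are disjoint. Their conclusion is that algorithms must be designed scenario by scenario.

Later theory restricts the distributions or the hypotheses until one algorithm suffices [3, 4, 5]. Practice keeps a toolbox of detectors and selects or tunes one for each deployment [6, 7]. Neither tells us whether the toolbox can ever be complete. The total space is infinite-dimensional, and every finite collection of algorithms might miss some scenario. This leads to our question:

> *Given a hypothesis space, how many algorithms are needed so that every domain is handled, up to excess risk $\epsilon$, by one of them?*

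The order of the quantifiers is the main difficulty. Known geometric decompositions turn a training sample into a short list of classifiers that contains a good one. However, the position of the good classifier in that list changes with the sample. An algorithm assigned to a scenario must work when it is trained on fresh data. We therefore need names for classifiers that keep their meaning from one sample to the next, under every ID distribution.

**Main Results.** We begin with two impossibility theorems. For some hypothesis space of VC dimension two, no finite collection of algorithms beats random guessing (Theorem 1). For networks, at least $c\epsilon^{-w}$ algorithms are needed even in the separate space, where $w$ is the dimension of the family of rejection regions (Theorem 2).

We then construct the required names. Under any ID distribution, the rejection region of a $W$-parameter network is determined, up to a null set, by $W$ rank statistics that can be estimated from unlabeled data (Theorem 3). Using them as hyperparameters gives a consistent algorithm for every domain (Theorem 4). A more economical construction shows that $O(\epsilon^{-2W^2})$ algorithms suffice, including for softmax and energy scores (Theorem 5). For FCNNs it matches the lower bound up to logarithmic factors (Theorem 6). For one-class detection with one hidden layer of width $m\ge2$ in dimension $d\ge2$, the exponent is exactly $m(d+1)$ (Theorem 7).

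**Implications of the Theory.** First, scenario-by-scenario design can be completed for neural networks, with no assumption on overlap, densities, realizability or the class prior. Second, what an FCNN learner lacks about its scenario amounts to $(w+o(1))\log_2(1/\epsilon)$ bits, and these bits remain valid after retraining. Third, assuming disjoint supports does not reduce this amount to first order.

## 2 Learning Setups

**Domains and Risks.** We follow [1] and use the zero-one loss. The feature space is $\mathcal X=\mathbb R^d$, except in Theorem 1. The ID labels are $1,\dots,K$, and $K+1$ means OOD. A domain $D$ consists of an ID joint distribution with marginal $P$, an OOD marginal $Q$, and a prior $\pi\in[0,1)$. Its risk is
$$R_D(h)=(1-\pi)R_D^{\rm in}(h)+\pi R_D^{\rm out}(h).$$
We write $\mathscr D^{\rm all}$ for the total space and $\mathscr D^s$ for the separate space. The *rejection region* of $h$ is $h^{-1}(K+1)$.

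**Algorithms.** An algorithm measurably maps a sample $S$ of $n$ independent labeled ID points to a classifier.

**Definition 1 (Number of Algorithms).** $N(\epsilon;\mathscr D,\mathcal H)$ is the least $N$ for which there are a sample size $n$ and algorithms $\mathbf A_1,\dots,\mathbf A_N$ such that
$$\min_{i\le N}\ \mathbb E_S\,R_D(\mathbf A_i(S))\le\inf_{h\in\mathcal H}R_D(h)+\epsilon\qquad\text{for all }D\in\mathscr D .$$

Thus $\mathscr D$ is covered by $N$ scenarios, each served by one algorithm.

Unlike [1], we allow outputs outside $\mathcal H$. This is necessary. Take $K=1$, $P=\delta_0$, $Q=\delta_{se_1}$ and $\pi=1/2$. The sample is deterministic, and FCNN acceptance regions are open. Hence, for small $s>0$, finitely many algorithms with FCNN outputs all have risk at least $1/2$, while the optimal risk is $0$.

**Hypothesis Spaces.** *Definable* means definable in a fixed o-minimal expansion of the real field [8]. A space $\mathcal H=\{h_\theta:\theta\in\mathbb R^W\}$ is definable if the map $(\theta,x)\mapsto h_\theta(x)$ is. We write $r_\theta$ for the rejection region of $h_\theta$. Both kinds of space studied in [1] are definable:

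- The FCNN-based space $\mathcal H^\sigma_{\mathbf q}$ takes the argmax of the $K+1$ outputs of a ReLU network with layer widths $\mathbf q$, resolving ties toward the larger label. It is semialgebraic, and for this space "definable" will mean semialgebraic.
- The score-based spaces threshold a softmax or energy score of an FCNN. With an FCNN as ID classifier, they are definable in the real exponential field, which is o-minimal [9].

We use cell decomposition, definable choice and uniform finiteness. We also use that definable families have finite VC dimension and that their connected components form definable families [8]. Constants $c,C$ may depend on $\mathcal H$, but never on the domain, $n$ or $\epsilon$. Throughout, $0<\epsilon<1/2$.

**Definition 2 (Rejection Dimension).** $w(\mathcal H)$ is the largest dimension of a definable set $T\subset\mathbb R^W$ such that $r_\theta\triangle r_{\theta'}$ has positive Lebesgue measure for all distinct $\theta,\theta'\in T$.

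## 3 Impossibility Theorems for Finitely Many Algorithms

A domain is *realizable* if some $h\in\mathcal H$ has zero ID risk and zero OOD risk. Each such domain is learnable on its own. Finitely many algorithms may still be unable to serve them all.

> **Theorem 1.** There are a countable $\mathcal X$ and a space $\mathcal H$ with $K=1$ and VC dimension two such that $N(\epsilon;\mathscr D,\mathcal H)=\infty$ for every $\epsilon<1/2$, where $\mathscr D$ consists of the realizable separate domains.

Positive results must therefore use more than the VC dimension. The next theorem limits what they can achieve.

> **Theorem 2.** If $\mathcal H$ is definable and $w=w(\mathcal H)$, then $N(\epsilon;\mathscr D^s,\mathcal H)\ge c\,\epsilon^{-w}$.

## 4 When Finitely Many Algorithms Can Be Successful

Consider thresholds on one fixed score. A threshold is commonly specified by the fraction of ID data that it accepts, say 95%. This number has the same meaning for every training sample. We show that such coordinates exist for every definable family.

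**Rank Coordinates.** A *coloring* of $\mathbb R^p$ is a definable map $\chi(a,\theta)$ with finitely many values, where $\theta\in\mathbb R^p$ and $a$ ranges over a Euclidean space. We say that $a$ *splits* a set $Z$ if $\chi(a,\cdot)$ is not constant on $Z$. For an input $x$, splitting always refers to the coloring $\mathbf 1[x\in r_\theta]$.

> **Theorem 3 (Rank Coordinates).** For every coloring of $\mathbb R^p$ there are a constant $C$ and a definable map $\rho(a_1,\dots,a_k;\theta)\in[0,1]^p$, with $k=2^{p-1}$ and finitely many values, that have the following property. Let $\nu$ be any distribution and put $\rho_\nu(\theta)=\mathbb E_{\nu^k}\,\rho(a_1,\dots,a_k;\theta)$. If each coordinate of $\rho_\nu$ varies by at most $\tau$ on a definable set $Z$, then
> $$\nu\{a: a\text{ splits }Z\}\le C\tau^{2^{1-p}}.$$

The theorem controls all members of $Z$ at once. A learner can therefore reject the *union* of the regions with approximately the given coordinates. This costs little ID risk, and the OOD risk is at most that of any member of $Z$, whatever $Q$ is.

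> **Theorem 4 ($W$ Hyperparameters Suffice).** Let $\mathcal H$ be definable with $W$ parameters. There are algorithms $\mathbf A_u$, $u\in[0,1]^W$, such that every domain $D$ has a point $u(D)$ with
> $$\mathbb E_S\,R_D(\mathbf A_u(S))\le\inf_{h\in\mathcal H}R_D(h)+Cn^{-2^{-W-1}}$$
> for all $n$ and all $u$ satisfying $\|u-u(D)\|_\infty<n^{-1/4}$.

The tolerance in $u$ rules out encoding the domain in the digits of a real number. If $D$ satisfies the linear condition of [1], the proof gives one point $u(D)$ that works for all priors.

**Reducing the Number of Algorithms.** A grid of hyperparameters gives $O(\epsilon^{-W2^{W-1}})$ algorithms. Most of them are redundant, but which ones are redundant depends on $P$. Discarding them on the basis of the sample would make the indices of the others unstable. Appendix D gives a selection that avoids this problem.

> **Theorem 5.** If $\mathcal H$ is definable with $W$ parameters, then $N(\epsilon;\mathscr D^{\rm all},\mathcal H)\le C\epsilon^{-2W^2}$.

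## 5 Connecting Theory to Practice

**FCNN-based Hypothesis Spaces.** For ReLU networks we determine the number of algorithms up to logarithmic factors.

> **Theorem 6.** Let $\mathcal H=\mathcal H^\sigma_{\mathbf q}$, with any architecture and any $K\ge1$, and let $w=w(\mathcal H)$. Then
> $$c\,\epsilon^{-w}\le N(\epsilon;\mathscr D^s,\mathcal H)\le N(\epsilon;\mathscr D^{\rm all},\mathcal H)\le C\,\epsilon^{-w}\log^{w(w+3)}(1/\epsilon).$$

The lower bound comes from approximating a single Gaussian ID distribution. Serving all ID distributions at once thus costs only logarithmic factors more.

**One Hidden Layer.** Here the exponent can be computed. A constant fraction of it persists on realizable domains.

> **Theorem 7.** Let $K=1$, $\mathbf q=(d,m,2)$ and $d,m\ge2$. Then $w(\mathcal H^\sigma_{\mathbf q})=m(d+1)$. Moreover, if $k=m\lfloor d/2\rfloor$ and $\epsilon\le1/(6k)$, the realizable separate domains alone need at least $(6\epsilon)^{-k}$ algorithms.

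## 6 Discussion

**Understanding Detector Selection.** The correct index depends on the OOD distribution, so ID data cannot reveal it. It must come from validation data or from knowledge of the deployment. Our results show that it can be treated as a property of the scenario: once found, it remains correct for new training sets.

**Understanding Near-OOD Detection.** Overlap between ID and OOD data can destroy learnability [1, Theorems 3 and 12]. By Theorem 6, allowing overlap does not change the exponent of the number of algorithms for FCNNs.

**Limitations.** We make no claim of computational efficiency, and our constants depend on the architecture. The sample sizes behind Theorems 5 and 6 are distribution-free, but we do not optimize them. For score-based spaces we only place the exponent between $w$ and $2W^2$.

## 7 Related Work

**OOD Detection Theory.** The framework is due to Fang et al. [1, 2]. Garov and Chaudhuri [3] show that one algorithm can fail at VC dimension one, and they give learners under margin, smoothness and convexity assumptions. For positive-only learning, which corresponds to the realizable case with $K=1$, Ben-David et al. [4] characterize proper learnability and Lee et al. [5] give learners under a smoothness assumption. These works study a single algorithm on a restricted space. We know of no earlier bound for the quantity in Definition 1.

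**Covers, Containers and Cuttings.** Enlarging a set slightly so that it belongs to a small family is the idea of containers and brackets [13, 14]. Finite planes are a standard obstruction to such constructions [13, 16], and Theorem 1 adapts that example. We use Guth's polynomial partitioning [10] and Anderson's extension [11] of vertical decomposition [12]. These tools give families that depend on the distribution or on the sample, as do the covers in [15]. Our contribution is to index such families independently of the sample, at almost no cost for FCNNs.

**Replicability.** Replicable and list-replicable learners [17, 18] stabilize their output, using shared randomness or allowing a short list. Our algorithms have no shared randomness and their outputs vary. What stays fixed is the index of a good output.

**Quantiles and Counting.** Rank coordinates are in the spirit of Rosenblatt's transformation [19] and of Chow parameters [20]. The proof of Lemma 2(a) follows the style of Khovanskii's Rolle-type arguments [21], and the last step of Lemma 3 is systematic sampling.

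## 8 Conclusions and Future Works

OOD detection has no universal algorithm, but at each accuracy neural networks have a finite universal collection of algorithms. For ReLU networks its minimal size is $\widetilde\Theta(\epsilon^{-w})$. It remains open whether the logarithmic factor is necessary, whether score-based spaces also have exponent $w$, and which general hypothesis spaces have $N(\epsilon)<\infty$.

## References

[1] Z. Fang, Y. Li, J. Lu, J. Dong, B. Han, F. Liu. Is out-of-distribution detection learnable? NeurIPS, 2022.

[2] Z. Fang, Y. Li, F. Liu, B. Han, J. Lu. On the learnability of out-of-distribution detection. JMLR, 2024.

[3] K. Garov, K. Chaudhuri. A closer look at the learnability of out-of-distribution (OOD) detection. arXiv:2501.08821.

[4] S. Ben-David, F. Mansouri, A. Mehrotra, M. Zampetakis. Surprises in proper positive-only learning. arXiv:2606.28309.

[5] J. H. Lee, A. Mehrotra, M. Zampetakis. Smoothed analysis of learning from positive samples. arXiv:2504.10428.

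[6] S. Mondal, X. M. Xie, R. Duan, A. Wong, G. Sundaramoorthi. Tuning out-of-distribution (OOD) detectors without given OOD data. arXiv:2602.05935.

[7] M. Wisell, S. Sekeh. SABRE: A multi-agent approach for selecting out-of-distribution detectors under a budget. arXiv:2608.02959.

[8] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[9] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. J. Amer. Math. Soc., 1996.

[10] L. Guth. Polynomial partitioning for a set of varieties. arXiv:1410.8871.

[11] A. Anderson. Combinatorial bounds in distal structures. arXiv:2104.07769.

[12] B. Chazelle, H. Edelsbrunner, L. Guibas, M. Sharir. A singly exponential stratification scheme for real semi-algebraic varieties and its applications. Theoret. Comput. Sci., 1991.

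[13] M. Braverman, G. Kol, S. Moran, R. Saxena. Convex set disjointness, distributed learning of halfspaces, and LP feasibility. arXiv:1909.03547.

[14] N. Haghtalab, T. Roughgarden, A. Shetty. Smoothed analysis of online and differentially private learning. NeurIPS, 2020.

[15] M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. COLT, 2022.

[16] N. Alon, D. Haussler, E. Welzl. Partitioning and geometric embedding of range spaces of finite Vapnik–Chervonenkis dimension. SoCG, 1987.

[17] R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC, 2022.

[18] Z. Chase, S. Moran, A. Yehudayoff. Stability and replicability in learning. FOCS, 2023.

[19] M. Rosenblatt. Remarks on a multivariate transformation. Ann. Math. Statist., 1952.

[20] C. K. Chow. On the characterization of threshold functions. SWCT, 1961.

[21] A. G. Khovanskii. *Fewnomials*. American Mathematical Society, 1991.

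[22] W. Hurewicz, H. Wallman. *Dimension Theory*. Princeton University Press, 1941.

[23] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. J. ACM, 1989.

## Appendix A. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Let $\mathcal X$ be the disjoint union of the planes $\mathbb F_p^2$ over all primes $p$, with the discrete topology. Each hypothesis rejects one line of one plane. Two points determine a line, so the VC dimension is two.

For a line $\ell\subset\mathbb F_p^2$, let $P_\ell$ be uniform on the rest of the plane, let $Q_\ell$ be uniform on $\ell$, and let $\pi=1/2$. Fix $n$ and $\mathbf A_1,\dots,\mathbf A_N$. Let $\mu$ be uniform on the plane, and let $f_i(x)$ be the probability that $\mathbf A_i(S)$ rejects $x$ when $S\sim\mu^n$. The total variation distance between $P_\ell$ and $\mu$ is $1/p$. Hence the expected risk of $\mathbf A_i$ is at least
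$$\tfrac12\big(1+\mu f_i-Q_\ell f_i\big)-(n+1)/p .$$

Two distinct random points of a random line form a uniform pair of distinct points, so their $f_i$-values have nonpositive covariance. Therefore $\mathbb E_\ell(Q_\ell f_i-\mu f_i)^2\le1/p$. Some line then has $|Q_\ell f_i-\mu f_i|\le\sqrt{N/p}$ for all $i$. Let $p\to\infty$. ∎

**Proof of Theorem 2.** We may assume $w\ge1$. Suppose that $\mathbf A_1,\dots,\mathbf A_N$ serve $\mathscr D^s$. Let $P$ be the standard Gaussian, with ID labels uniform and independent of $x$. Let $f_i(x)$ be the probability that $\mathbf A_i(S)$ rejects $x$ under this ID distribution.

**First**, we show that every $\mathbf 1_{r_\theta}$ is within $3K\epsilon$ of some $f_i$ in $L^1(P)$. Write $r=r_\theta$. Define $D$ by $Q=P(\cdot\mid r)$ and $\pi/(1-\pi)=2P(r)/K$, taking $Q=P$ if $P(r)=0$. Then $1-\pi\ge1/3$, and every classifier $h$ with rejection region $U$ satisfies
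$$R_D(h)=(1-\pi)\Big(1-\frac1K+\frac{P(r)+P(U\triangle r)}{K}\Big).\tag{1}$$

Replace the ID and OOD distributions by the empirical distributions of two independent samples of size $M$. Almost surely the resulting domain is separate. On it, some $\mathbf A_i$ has expected risk at most that of $h_\theta$ plus $\epsilon$. These finitely many risks are bounded V-statistics, so they converge in probability to the corresponding risks on $D$ as $M\to\infty$. Hence $\mathbb E R_D(\mathbf A_i(S))\le R_D(h_\theta)+\epsilon$ for some $i$. By (1), $\|f_i-\mathbf 1_r\|_{L^1(P)}\le3K\epsilon$.

**Second**, Definition 2 and cell decomposition give a definable subfamily $(r_t)_{t\in\mathbb R^w}$ whose members are distinct in $L^1(P)$. The boundary of $\{(t,x):x\in r_t\}$ has dimension less than $w+d$. Its fiber over $t$ is therefore null for all $t$ in some closed cube. On that cube, $t\mapsto\mathbf 1_{r_t}\in L^1(P)$ is continuous by dominated convergence, and so it is an embedding.

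By Szpilrajn's theorem [22, Chapter VII], a compact metric space of topological dimension $w$ has positive $w$-dimensional Hausdorff measure, and hence positive Hausdorff content. The image of the cube is covered by $N$ sets of diameter at most $6K\epsilon$. Thus $N(6K\epsilon)^w\ge c$. ∎

## Appendix B. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** We may assume $\tau\le1$, and we use induction on $p$. Write $\theta=(y,t)$ with $t\in\mathbb R$. There are definable functions $s_1(a,y),\dots,s_m(a,y)$, $m\geq 1$, such that $\chi(a,(y,\cdot))$ is constant on every interval avoiding their values. Hence $\chi(a,(y,t))$ is determined by the signs of the numbers $t-s_i(a,y)$ and by a coloring $\chi_0(a,y)$ of $\mathbb R^{p-1}$.

**First**, define another coloring of $\mathbb R^{p-1}$:
$$\chi'((a,a'),y)=\Big(\chi_0(a,y),\ \big(\operatorname{sign}(s_i(a,y)-s_j(a',y))\big)_{i,j}\Big).$$
Let the first $p-1$ coordinates of $\rho$ be the rank coordinates of $\chi'$. Let $\beta$ be the probability that $(a,a')\sim\nu^2$ splits the projection of $Z$. By induction, $\beta\le C\tau^{2^{2-p}}$. If $p=1$, then $\beta=0$.

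**Second**, associate with $a$ the $2m$ sets $\{t<s_i(a,y)\}$ and $\{t\le s_i(a,y)\}$. Let the last coordinate of $\rho$ be the fraction of the sets associated with $a_1$ that contain $\theta$.

Draw $a\sim\nu$, choose one of its sets uniformly, and let $B$ be the intersection of that set with $Z$. For $\theta\in Z$, the last coordinate of $\rho_\nu(\theta)$ is $\Pr[\theta\in B]$. Two independent copies of $B$ are nested unless their parameters $(a,a')$ split the projection of $Z$. Put $\alpha=\Pr[\emptyset\ne B\ne Z]$. We claim that
$$\alpha\le\max\{6\tau,\sqrt{24\beta}\}.\tag{2}$$

Suppose that $\alpha^2>24\beta$. Let $B_1,B_2,B_3$ be independent copies of $B$, each conditioned on $\emptyset\ne B\ne Z$. They form a chain with probability at least $1-3\beta/\alpha^2\ge7/8$. In a chain of three sets, at least two of the sets contain the intersection of the other two. By symmetry,
$$\Pr[B_1,B_2\text{ are nested and }B_3\supset B_1\cap B_2]\ge7/12 .$$

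Fix nested values of $B_1,B_2$ for which the conditional probability is at least $7/12$. Their intersection is nonempty, and any $\theta$ in it has $\Pr[\theta\in B_3]\ge7/12$. The same argument for the complements in $Z$ gives $\theta'\in Z$ with $\Pr[\theta'\in B_3]\le5/12$. The last coordinates of $\rho_\nu(\theta)$ and $\rho_\nu(\theta')$ differ by at least $\alpha/6$, which proves (2).

**Finally**, if $a$ splits $Z$, then either $\chi_0(a,\cdot)$ is nonconstant on the projection of $Z$, or one of the $2m$ sets cuts $Z$ nontrivially. This has probability at most $\beta+2m\alpha\le C\tau^{2^{1-p}}$. ∎

All our algorithms end with the following step.

**Lemma 1.** Let $\mathcal H$ be definable, and let a set $U\subset\mathcal X$ be computed definably from the first half of the sample. Let $\hat h\in\mathcal H$ minimize the number of errors on the points of the second half that lie outside $U$. Output $K+1$ on $U$ and $\hat h$ elsewhere. Suppose that, for some $\theta$, with probability at least $1-\beta$,
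$$r_\theta\subset U\quad\text{and}\quad P(U\setminus r_\theta)\le\eta .$$
Then the expected risk is at most $R_D(h_\theta)+\eta+\beta+C/\sqrt n$, where $C$ depends only on $\mathcal H$.

*Proof.* On the stated event, the OOD risk is at most that of $h_\theta$. Put $e(h)=\Pr[x\notin U,\ h(x)\ne y]$ under the ID distribution. The ID risk of the output is $P(U)+e(\hat h)$, whereas $R^{\rm in}_D(h_\theta)\ge P(r_\theta)+e(h_\theta)$. Conditionally on $U$, the VC inequality gives $\mathbb E[e(\hat h)-\inf_h e(h)]\le C/\sqrt n$. ∎

**Proof of Theorem 4.** Apply Theorem 3 to the coloring $\mathbf 1[x\in r_\theta]$, and put $\tau=n^{-1/4}$. Small $n$ is absorbed by the constant. Divide the first half of the inputs into blocks of size $k$, and let $\hat\rho(\theta)$ be the average of $\rho$ over the blocks. By the VC and Markov inequalities, $\sup_\theta\|\hat\rho(\theta)-\rho_P(\theta)\|_\infty\le\tau$ with probability at least $1-C\tau$.

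The algorithm $\mathbf A_u$ applies Lemma 1 with
$$Z=\{\theta:\|\hat\rho(\theta)-u\|_\infty\le2\tau\},\qquad U=\bigcup_{\theta\in Z}r_\theta .$$
Let $\|\rho_P(\theta)-u\|_\infty\le\tau$. On the above event, $\theta\in Z$ and each coordinate of $\rho_P$ varies by at most $6\tau$ on $Z$. Every point of $U\setminus r_\theta$ splits $Z$. Theorem 3 and Lemma 1 give
$$\mathbb E R_D(\mathbf A_u(S))\le R_D(h_\theta)+Cn^{-2^{-W-1}}.\tag{3}$$

Choose $\theta_j$ with $R_D(h_{\theta_j})\to\inf_hR_D(h)$. Pass to a subsequence along which $\rho_P(\theta_j)$ converges, and call the limit $u(D)$. If $\|u-u(D)\|_\infty<\tau$, then (3) holds for $\theta_j$ with all large $j$, which proves the theorem.

Under the linear condition, [1, Lemma 2] provides one sequence that minimizes both partial risks. In that case $u(D)$ can be chosen independently of the prior. ∎

## Appendix C. Counting Scattered Sets

Fix a coloring $\chi$ of $\mathbb R^p$. For $y\in\mathbb R^i$, the *slice* $\Sigma_y$ consists of the points whose first $i$ coordinates are $y$. For a tuple $G=(a_1,\dots,a_J)$, a *cell of $G$ in $\Sigma_y$* is a connected component of a level set of $(\chi(a_j,\cdot))_{j\le J}$ on $\Sigma_y$. When no slice is mentioned, we mean the whole space.

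A finite set is *scattered for $G$* if any two of its points, with longest common prefix $y$, lie in different cells of $G$ in $\Sigma_y$. Choosing one point from each cell of a slice gives a scattered set. Bounds for scattered sets therefore also bound the number of cells in every slice.

**Lemma 2.** Let $Z$ be scattered for a $J$-tuple.

(a) If $\chi(a,\theta)=\operatorname{sign}g_a(\theta)$ for polynomials $g_a$ of degree at most $\Delta$, where $\Delta\ge1$, then $|Z|\le C_p(J\Delta)^p$.

(b) For any coloring, $|Z|\le C_\chi J^p$.

*Proof of (a).* **First**, we pass to bounded open cells. Write $g_j=g_{a_j}$. Let $Z$ lie in the open ball of radius $R$, and let $\eta>0$ be smaller than every nonzero $|g_j(z)|$, $z\in Z$. For $0<\eta'<\eta$, put
$$F=(R^2-\|\theta\|^2)\prod_j(g_j^2-\eta^2)(g_j^2-\eta'^2).$$
This polynomial does not vanish on $Z$.

Suppose that $z,z'\in Z$, with longest common prefix $y$, are connected in $\{F\ne0\}\cap\Sigma_y$ for arbitrarily small $\eta'$. They are then connected in the compact subset of $\Sigma_y$ given by
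$$\|\theta\|\le R,\qquad |g_j|\le\eta'\ \text{ if }g_j(z)=0,\qquad g_j\operatorname{sign}g_j(z)\ge\eta\ \text{ otherwise}.$$
These sets decrease as $\eta'\downarrow0$, and a decreasing intersection of compact connected sets is connected. So $z,z'$ lie in one cell in $\Sigma_y$, a contradiction. Fix $\eta'$ so small that no pair is connected in this way.

**Second**, for $i=p,\dots,0$, we construct polynomials $E_{i+1},\dots,E_p,F_i$ of degree $O_p(J\Delta)$ and distinct points $z^{(i)}$, $z\in Z$, such that:

- $F_i$ is divisible by $F$ and by $\det(\partial E_j/\partial\theta_l)_{j,l>i}$;
- $z^{(i)}$ lies in $V_i=\{E_{i+1}=\dots=E_p=0,\ F_i\ne0\}$;
- $z^{(i)}$ is connected to $z$ in $\{F\ne0\}\cap\Sigma_{z_{\le i}}$.

Start with $F_p=F$ and $z^{(p)}=z$. Given stage $i\ge1$, let $\Gamma_z$ be the component of $z^{(i)}$ in $V_i\cap\Sigma_{z_{<i}}$. By the implicit function theorem, it is a connected curve on which $\theta_i$ is a local coordinate. It is thus an open arc on which $\theta_i$ is strictly monotone, and it stays inside the ball.

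These arcs are pairwise disjoint. Indeed, if two of them meet, then they coincide and $z_{<i}=z'_{<i}$. If also $z_i=z'_i$, monotonicity gives $z^{(i)}=z'^{(i)}$, so $z=z'$. Otherwise $z,z'$ have longest common prefix $z_{<i}$ and are connected in $\{F\ne0\}\cap\Sigma_{z_{<i}}$, which we excluded.

At either end of an arc, $F_i$ tends to zero, since a limit point with $F_i\ne0$ would belong to the arc. By Sard's theorem, some small $s>0$ is an attained regular value of $F_i^2$ on each of the finitely many arcs. Put $E_i=F_i^2-s$, and let $z^{(i-1)}$ be a zero of $E_i$ on $\Gamma_z$. By regularity, $\det(\partial E_j/\partial\theta_l)_{j,l\ge i}$ is nonzero at this point. Multiply $F_i$ by this determinant to obtain $F_{i-1}$.

At stage $0$ we have $|Z|$ nondegenerate solutions of $E_1=\dots=E_p=0$. Bézout's theorem gives (a). ∎

*Proof of (b).* We use induction on $p$; the case $p=0$ is trivial. Take $s_1,\dots,s_m$ as in the proof of Theorem 3. For $z=(y,t)\in Z$, record a pair $(l,j)$ for which $s_l(a_j,y)$ is nearest to $t$, together with the sign $e$ of $t-s_l(a_j,y)$. This divides $Z$ into $3mJ$ groups. Fix one group and write $s=s_l(a_j,\cdot)$.

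For each $a'$, take a cylindrical decomposition of $\mathbb R^p$ compatible with $\chi(a',\cdot)$ and with the graph of $s$, uniformly in $(a_j,a')$. The index of the base cell is a coloring of $\mathbb R^{p-1}$ with parameter $(a_j,a')$. We claim that the projections of the points in the group are distinct and scattered for $((a_j,a_{j'}))_{j'\le J}$.

Otherwise, two projections are joined within their common slice by a path, possibly constant, that stays in one base cell of each decomposition. Along this path $s$ is continuous. For small $\eta>0$, its lift to height $s+e\eta$ stays in one cell of each decomposition, and so has constant colors. By the choice of a nearest value, vertical segments of constant colors join the ends of the lift to the two original points. This contradicts the assumption that $Z$ is scattered.

By induction, each group has $O(J^{p-1})$ points. ∎

## Appendix D. Indices That Do Not Depend on the Sample

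**Lemma 3 (Indexing Lemma).** Let $\chi$ be a coloring of $\mathbb R^p$, $p\ge1$, and let $\Delta\ge2$. Suppose that, for every $J$, every scattered set for a $J$-tuple has at most $(J\Delta)^p$ points. Then there are $n$ and definable maps $\Phi_1,\dots,\Phi_N$ from $n$-tuples of parameters to $\mathbb R^p$, with
$$N\le C_p\,\Delta^p(\log\Delta)^{p(p+3)},$$
that have the following property. For every distribution $\nu$ and every $\theta\in\mathbb R^p$, some index $j$ satisfies
$$\Pr_{S\sim\nu^n,\ a\sim\nu}[\Phi_j(S)\text{ and }\theta\text{ lie in the same cell of }a]\ge0.9 .$$

The proof builds a very fine grid of nested quantiles and flags a few of its points. It then shows that every $\theta$ is near a grid point that is both reproducible and usually flagged.

*Proof.* We may assume that $\Delta$ is an integer that is large in terms of $p$. Put
$$b=\lceil(p+1)\log_2\Delta\rceil,\qquad\kappa_i=(100pb)^{-i},\qquad J=(100pb)^{p+2},\qquad L=(J\Delta)^p .$$
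Then $2^{-b}\le1/(16L)$. Define the pseudometric
$$\delta(z,z')=\nu\{a: z\text{ and }z'\text{ lie in different cells of }a\}.$$

For each fixed $z$, with probability at least $0.99$ over $G\sim\nu^J$,
$$\text{the cell of $G$ containing $z$ lies within $\delta$-distance $\kappa_p/2$ of $z$.}\tag{4}$$
To see this, consider the sets $\{a:z,z'\text{ lie in different cells of }a\}$, indexed by $z'$. Their trace on a tuple of $2J$ parameters depends only on the cell of that tuple containing $z'$. There are thus at most $(2J\Delta)^p$ traces. By the $\varepsilon$-net bound [23], $G$ misses one of these sets of measure greater than $\kappa_p/2$ with probability at most $2(2J\Delta)^p2^{-\kappa_pJ/4}<0.01$.

**Step 1: A random grid.** A *digit* is a pair $u=(t,l)$, where $t\in(0,1)$ is a multiple of $2^{-b}$ and $l\in\{-1,0,1\}$. The *scale* of $t$ is the integer $j$ for which $2^jt$ is odd. The *type* of $u$ is $(j,l)$, so there are $3b$ types.

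For $i=p,\dots,0$, each $y\in\mathbb R^i$ and each word $v$ of $p-i$ digits, we define a point $z_v(y)\in\Sigma_y$ and a flag $T_v(y)\in\{0,1\}$. They are definable functions of $y$ and of
$$\omega_i=(G,S_{i+1},\dots,S_p),$$
where $G\sim\nu^J$ and the $S_j$ are independent finite samples from $\nu$. For $i=p$, set $z_\emptyset(y)=y$ and $T_\emptyset(y)=1$.

Suppose that level $i$ is defined, and let $y\in\mathbb R^{i-1}$. Consider the function
$$\Psi_y(s)=\big(z_v(y,s),\ T_v(y,s),\ \text{the colors of }z_v(y,s)\text{ under }G\big)_v,\qquad s\in\mathbb R.$$
By o-minimality, it has at most $M_i$ discontinuities, for some $M_i\ge1$ independent of $(y,\omega_i)$. Form two lists definably from $(y,\omega_i)$:

1. $M_i$ numbers that include all discontinuities of $\Psi_y$;
2. $L$ numbers that include the $i$-th coordinate of one point from each cell of $G$ in $\Sigma_y$.

Let $\mu_y$ be the law obtained by drawing $\omega_i$, choosing either list with probability $1/2$, and choosing a uniform entry. Put
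$$\gamma_i=\min\{2^{-b}/20,\ 1/(1600pM_i)\}.$$

The sample $S_i$ consists of independent copies of $\omega_i$, which give an empirical version of $\mu_y$. Take enough copies that, for every $\nu$ and each fixed $y$, the two distribution functions differ by at most $\gamma_i$ with probability at least $1-1/(100p)$. The Dvoretzky–Kiefer–Wolfowitz inequality, applied to each list position, makes this possible.

For $u=(t,l)$, let $\xi_u(y)$ be the empirical $(t+3l\gamma_i)$-quantile, and set
$$z_{uv}(y)=z_v(y,\xi_u(y)).$$
Set $T_{uv}(y)=1$ exactly when both of the following hold:

- $T_v(y,\xi_u(y))=1$;
- for every digit $u'\ne u$ of the same type, the cell of $G$ in $\Sigma_y$ containing $z_{uv}(y)$ has no point with $i$-th coordinate $\xi_{u'}(y)$.

At level $0$ we obtain random points $z_v$ and flags $T_v$ for all words of length $p$. None of the rules depends on $\nu$.

**Step 2: Few words are flagged.** Consider two flagged words with the same sequence of types, which first differ at position $i$. Their points share the first $i-1$ coordinates, say $y$. By the flag condition, the points differ in coordinate $i$ and lie in different cells in $\Sigma_y$. So the flagged words with a given sequence of types give distinct points forming a scattered set. For every outcome,
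$$\sum_vT_v\le(3b)^pL.\tag{5}$$

**Step 3: Stable quantiles.** Fix $y\in\mathbb R^{i-1}$. Write $\gamma=\gamma_i$ and $q(t)=\min\{s:\mu_y((-\infty,s])\ge t\}$. The *window* of $u=(t,l)$ is
$$I_u=[\,q(t+(3l-1)\gamma),\ q(t+(3l+1)\gamma)\,].$$
When the empirical distribution function is $\gamma$-accurate, $\xi_u(y)\in I_u$ for all $u$. Since $20\gamma\le2^{-b}$, windows belonging to different values of $t$ are weakly ordered in the same way as those values.

For each $t$, one of its three windows is a single point or has $\mu_y$-mass at most $8\gamma$. Indeed, if neither outer window is a point, then the middle one lies in the open interval $(q(t-4\gamma),q(t+4\gamma))$, whose mass is at most $8\gamma$. Fix such an offset $l=l_y(t)$, and call
$$c_y(t)=q(t+3l\gamma)$$
the *station* of $t$. Its scale is the scale of $t$.

Every interval of mass at least $1/(4L)$ contains a station. This is because it contains $q(t')$ for all $t'$ in an open interval of length $1/(4L)\ge4\cdot2^{-b}$.

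**Step 4: Moving $\theta$ to the stations.** We move from $\theta$ in $p$ rounds. In round $i$, the first $i-1$ coordinates stay equal to their current value $y$.

Take the union of the cells in $\Sigma_y$ that contain the current point, over all $G$ that satisfy (4) at that point. This union is connected, so its $i$-th coordinates form an interval. By list 2, the interval has $\mu_y$-mass at least $0.99/(2L)$, and therefore contains a station. We can thus move within $\Sigma_y$, by $\delta$-distance at most $\kappa_i$, to a point whose $i$-th coordinate is a station.

As long as a point of $\Sigma_y$ within distance $\kappa_i$ has as its $i$-th coordinate a station of smaller scale, move there. The round ends after at most $b$ moves, at a station $c_y(t_i)$. Put $u_i=(t_i,l_y(t_i))$.

Let $z$ be the final point. It depends only on $\nu$ and $\theta$, and
$$\delta(\theta,z)\le pb\kappa_1=0.01 .$$
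The rounds after round $i$ move the point by at most $pb\kappa_{i+1}=\kappa_i/100$ in total. Hence, with $y=z_{<i}$,
$$\delta(z,z')>\kappa_p/2\quad\text{whenever }z'\in\Sigma_y\text{ and }z'_i=c_y(t)\text{ with }t\text{ of smaller scale than }t_i.\tag{6}$$

**Step 5: The word $v^*=u_1\cdots u_p$ is reliable.** Consider event (4) at $z$. For each $i$, with $y=z_{<i}$, consider also the following two events:

- the empirical distribution function of $\mu_y$ is $\gamma_i$-accurate;
- the window $I_{u_i}$ is a point, or contains no entry of list 1 for the actual $\omega_i$.

The last event fails with probability at most $2M_i\cdot8\gamma_i\le1/(100p)$. So all the events hold together with probability at least $0.97$. Assume that they do.

We show by downward induction on $i$ that, for $v=u_{i+1}\cdots u_p$, the point $z_v(z_{\le i})$ lies in the cell of $z$ in $\Sigma_{z_{\le i}}$ and $T_v(z_{\le i})=1$. This is trivial for $i=p$.

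Assume it for $i$, and put $y=z_{<i}$. Both $z_i$ and $\xi_{u_i}(y)$ lie in $I_{u_i}$, and the restriction of $\Psi_y$ to this window is continuous. Thus $s\mapsto z_v(y,s)$, $s\in I_{u_i}$, is a path in $\Sigma_y$ with constant colors and constant flag. It follows that $z_{u_iv}(y)$ lies in the cell of $z$ in $\Sigma_y$, and that the first flag condition holds.

For the second condition, let $u'=(t',l)\ne u_i$ have the same type as $u_i$. Between $t_i$ and $t'$ lies some $t''$ of smaller scale. Its station lies weakly between $z_i$ and $\xi_{u'}(y)$. The $i$-th coordinates of the cell form an interval containing $z_i$. By (4) and (6), this interval misses $c_y(t'')$, so it also misses $\xi_{u'}(y)$. This completes the induction.

Taking $i=0$ and using (4), we obtain
$$\Pr\big[T_{v^*}=1\ \text{ and }\ \delta(z_{v^*},z)\le\kappa_p/2\big]\ge0.97.\tag{7}$$

**Step 6: Numbering the words.** Put $\lambda_v=\Pr[T_v=1]$. In a fixed order of the words, lay intervals of lengths $\lambda_v$ end to end, starting at $0$. By (5), their total length is at most $(3b)^pL$. Independent repetitions of Step 1 estimate all endpoints within $0.1$, with probability at least $0.99$. The number of repetitions does not depend on $\nu$.

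For $1\le j\le N:=2(3b)^pL$, the map $\Phi_j$ selects the word whose estimated interval contains $j/2$, or a fixed word if there is none. It returns the point of that word from a fresh run of Step 1.

By (7), the interval of $v^*$ has length at least $0.97$. It therefore contains some $j/2$ at distance at least $0.2$ from both ends. This $j$ depends only on $\nu$ and $\theta$, and $\Phi_j$ selects $v^*$ with probability at least $0.99$. Hence
$$\mathbb E\,\delta(\Phi_j(S),\theta)\le0.04+\kappa_p/2+0.01<0.1 .$$
Finally, $N=O_p(\Delta^pb^{p(p+3)})$. ∎

## Appendix E. Proofs of Theorems 5 and 6

**Lemma 4.** Let $(r_t)_{t\in\mathbb R^p}$ be a definable family of rejection regions from a definable space $\mathcal H$, and let $\eta>0$. Let $\chi$ be a coloring with parameter $a\in\mathcal X^k$ that satisfies the hypothesis of Lemma 3. Call $t$ *good for $P$* if, with probability at least $0.95$ over $a\sim P^k$, the cell $Z$ of $a$ containing $t$ satisfies $P\{x:x\text{ splits }Z\}\le\eta$.

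There are $N$ algorithms, with $N$ as in Lemma 3, that have the following property. For every domain, every $t$ good for its ID marginal, and every $h\in\mathcal H$ with rejection region $r_t$, one of the algorithms has expected risk at most $R_D(h)+6\eta$.

*Proof.* Blocks of $k$ ID inputs are samples from $\nu=P^k$. A trial of algorithm $j$ computes $\Phi_j$, draws a fresh $a$, takes the cell $Z$ of $a$ containing $\Phi_j$, and forms $\bigcup_{t'\in Z}r_{t'}$. Call the trial successful if this set contains $r_t$ and exceeds it by $P$-mass at most $\eta$. For the index given by Lemma 3, a trial succeeds with probability at least $0.85$.

Run $O(\log(1/\eta))$ independent trials, and let $U$ consist of the points that lie in more than half of the resulting sets. With probability at least $1-\eta$, at least three quarters of the trials succeed. In that case $r_t\subset U$. Moreover, for each point of $U\setminus r_t$, more than a quarter of all trials are successful and contain it. Thus $P(U\setminus r_t)\le4\eta$. Apply Lemma 1 with $n$ large. ∎

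In both proofs below, $\eta=\epsilon/7$.

**Proof of Theorem 5.** We use [11, Theorem 4.1] in the following form. There is a definable family $\mathcal V$ such that, for any $k\ge1$ inputs, $\mathbb R^W$ is covered by $m=O(k^{2W-1})$ members of $\mathcal V$, none of which is split by any of the inputs.

Choose such a cover definably from $a\in\mathcal X^k$, and color $\theta$ by its membership vector. A $J$-tuple for this coloring amounts to $Jm$ members of the fixed family $\mathcal V$. By Lemma 2(b), the hypothesis of Lemma 3 holds with $\Delta=Cm$.

The sets $\{x:x\text{ splits }V\}$, $V\in\mathcal V$, form a definable family. Take $k=\lceil C\eta^{-1}\log(1/\eta)\rceil$. By the $\varepsilon$-net theorem, with probability at least $0.95$ each member of the cover is split by $P$-mass at most $\eta$. Every cell lies in a member of the cover, so every $\theta$ is good for every $P$.

Apply Lemma 4 to a hypothesis within $\eta$ of optimal. The number of algorithms is at most $\eta^{-W(2W-1)}$ times a polylogarithmic factor, which is $O(\epsilon^{-2W^2})$. ∎

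**Proof of Theorem 6.** The lower bound is Theorem 2, and the middle inequality follows from $\mathscr D^s\subset\mathscr D^{\rm all}$. We prove the upper bound.

**First**, consider a semialgebraic family $(r_t)_{t\in\mathbb R^p}$ of rejection regions, with $1\le p\le w$. Membership $x\in r_t$ is determined by the signs of finitely many polynomials in $(x,t)$. For fixed $x$, multiply those that are not identically zero in $t$. The result is a nonzero polynomial of bounded degree, and $x$ can split a connected set only if this polynomial vanishes somewhere on it.

Guth's theorem [10, Theorem 0.3] states the following. Given $k$ hypersurfaces of bounded degree in $\mathbb R^p$ and $\Delta\ge1$, there is a nonzero polynomial $g$ of degree at most $\Delta$ such that each component of $\{g\ne0\}$ meets at most $Ck/\Delta$ of them. We apply it to the zero sets belonging to $k$ inputs. Adding a different generic hyperplane to each makes them distinct hypersurfaces.

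Take $\Delta=\lceil2C/\eta\rceil$. By definable choice, there are nonzero polynomials $g_a$, depending semialgebraically on $a\in\mathcal X^k$, such that each component of $\{g_a\ne0\}$ is split by at most $\eta k/2$ entries of $a$.

Consider the sets $\{x:x\text{ splits }Z\}$, where $Z$ ranges over the components of $\{g\ne0\}$ for all $g$ of degree at most $\Delta$. Their VC dimension is finite and independent of $k$. So, for $k$ large and every $P$, with probability at least $0.95$ each component of $\{g_a\ne0\}$ is split by $P$-mass at most $\eta$.

Use the coloring $\operatorname{sign}g_a(t)$. By Fubini's theorem, Lebesgue-almost every $t$ has $g_a(t)\ne0$ almost surely, and is therefore good for $P$. Lemmas 2(a) and 4 now give $O(\eta^{-p}\log^{p(p+3)}(1/\eta))$ algorithms that, on each domain, serve almost every $t$.

**Second**, we reduce $\mathcal H$ to finitely many such families. Let $\Theta^\circ$ be the semialgebraic set of parameters for which $r_\theta$ is the closure of its interior.

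This set is dense. Indeed, $r_\theta=\{f\ge0\}$, where $f$ is the last output minus the maximum of the others. Adding $s$ to the last bias gives $\{f\ge-s\}$. This is the closure of its interior unless $-s$ is a local maximum value of $f$, and there are only countably many such values.

Choose a semialgebraic set $T\subset\Theta^\circ$ with one representative for each of these regions. Two distinct such regions differ on a nonempty open set, so $\dim T\le w$. Take a cylindrical decomposition, with the $t$-coordinates first, of
$$\Gamma=\{(t,\theta)\in T\times\Theta^\circ:r_t=r_\theta\}.$$
Each cell of $\Gamma$ projects by an open map onto a cell of $T$, which is semialgebraically homeomorphic to $\mathbb R^p$ for some $p\le w$.

Apply the first step to each of these finitely many base cells. If $p=0$, use Lemma 1 with the fixed region as $U$. The total number of algorithms is within the claimed bound.

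**Third**, fix a domain $D$ and a parameter $\theta$ with $R_D(h_\theta)<\inf_hR_D(h)+\eta$. Add $js$ to the $j$-th output bias, for every $j$. As $s\downarrow0$, the classifiers converge pointwise to $h_\theta$, by the rule for ties. Each input has tied outputs for only finitely many $s$. So for almost every $s$, ties have probability zero under $D$, and the risk is continuous at the perturbed parameter. Hence there is a nonempty open set $O$ of parameters whose risks are below $\inf_hR_D(h)+\eta$.

Since $\Theta^\circ$ is dense, some cell of $\Gamma$ contains a point $(t,\theta)$ with $\theta\in O$. The points of this cell with second component in $O$ project onto a nonempty open subset of its base cell. This subset contains a $t$ served by the second step, and $r_t=r_{\theta'}$ for some $\theta'\in O$. One of our algorithms therefore has expected risk at most
$$R_D(h_{\theta'})+6\eta\le\inf_hR_D(h)+\epsilon .\qquad∎$$

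## Appendix F. Proof of Theorem 7

**First**, every rejection region has the form $\{c_0+\sum_{j\le m}c_j\sigma(\ell_j(x))\ge0\}$, where $\sigma$ is the ReLU and the $\ell_j$ are affine. After rescaling, all the $c_j$ lie in $\{-1,0,1\}$. The regions are thus parametrized by finitely many copies of $\mathbb R^{m(d+1)}$, and $w\le m(d+1)$.

**Second**, take distinct unit vectors $v_1,\dots,v_m$, in order, in a quarter circle of a coordinate plane. Put $\ell_j(x)=1+\Lambda(\langle v_j,x\rangle-1)$ with $\Lambda$ large. The acceptance region $\{\sum_j\sigma(\ell_j)<1\}$ is an open convex polyhedron.

At $v_j$, we have $\ell_j=1$ and all other $\ell_i$ are negative. At the point of the plane where $\ell_j=\ell_{j+1}=1/2$, all other $\ell_i$ are negative. So $\{\ell_j=1\}$ and $\{\ell_j+\ell_{j+1}=1\}$ are facet hyperplanes. This persists on an open neighborhood of $(\ell_j)_j$ in $\mathbb R^{m(d+1)}$.

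The hyperplanes of the first kind determine each $\ell_j-1$ up to a scalar. The functions $\ell_j-1$, $\ell_{j+1}-1$ and $1$ are linearly independent, and their sum defines a hyperplane of the second kind. That hyperplane therefore determines the two scalars. A polyhedron has finitely many facets, so the map from the neighborhood to polyhedra is finite-to-one. Distinct open convex polyhedra differ in positive measure. Hence $w\ge m(d+1)$.

**Third**, let $x_t=(t,t^2,\dots,t^d)$ for $t=1,\dots,M$. Divide any $k$-element set $I\subset\{1,\dots,M\}$ into $m$ groups $I_j$ of size $\lfloor d/2\rfloor$. There are affine functions with
$$\ell_j(x_t)=1-\prod_{s\in I_j}(t-s)^2 .$$
The region $\{\sum_j\sigma(\ell_j)\ge1\}$ contains $x_t$ exactly when $t\in I$. Let $Q_I$ be uniform on these points, let $P_I$ be uniform on the remaining points, and let $\pi=1/2$. This domain is realizable and separate.

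Suppose that $N$ algorithms with sample size $n$ serve all these domains. Let $\mu$ be uniform on the $M$ points, and let $f_i(x)$ be the probability that algorithm $i$ rejects $x$ when $S\sim\mu^n$. If algorithm $i$ serves $I$, then for large $M$,
$$\mu f_i+(1-Q_If_i)\le2\epsilon+(2n+1)k/M\le3\epsilon .$$
Since $3k\epsilon\le1/2$, the set $\{t:f_i(x_t)\ge1/2\}$ contains $I$. By Markov's inequality, it has at most $6\epsilon M$ elements. Each algorithm therefore serves at most a $(6\epsilon)^k$ fraction of the sets $I$, and $N\ge(6\epsilon)^{-k}$. ∎
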